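\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\pmin}{\pi_{\min}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Coding Theorem for Selecting Fair Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Must we audit each of $N$ classifiers in order to select the one that best balances accuracy and fairness? We study this question for non-contextual selection on an IID stream with immediate labels, a known horizon $T$ and known group proportions. The fairness gap is a maximum of finitely many linear tests, and a \emph{witness} lists, for each classifier, a test that attains its gap. For any prior on witnesses, we give a policy with regret of order $\sqrt{T(N+\ell)}$, where $\ell$ is the code length of the true witness and the fairness weight and group proportions are held fixed. A bias that the classifiers share is therefore paid for only once. We prove a converse in two models: \emph{every} policy is matched by ours, for some prior, in its worst-case regret at all witnesses simultaneously. For independent balanced binary attributes, the loss is a universal constant factor and an additive term of order $\sqrt{NT\log(N\log(eT))}$. For two-group demographic parity with $C$ classes, it is a factor $O(\log C)$, provided the smaller group supplies at least $N$ cases in expectation. In the latter model, if the matrix of disparities has unknown rank $r$, a polynomial-time policy has regret $\tilde O(\sqrt{r(N+C)T})$. This is optimal up to logarithms, and compares with $\tilde\Theta(\sqrt{NCT})$ without structure.
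\end{abstract}

\section{Introduction}

\citet{kher} introduced the problem of choosing, online, among black-box classifiers whose utility combines accuracy, a fairness gap and a query cost. They bound the regret of Thompson sampling for binary predictions and one binary sensitive attribute. In that setting a classifier can be unfair in only two directions. With many classes or many attributes there are many directions, and finding the right one can be the dominant cost.

Consider their experiment in which 16 language models assign one of 28 occupations to a biography. To show that a model treats men and women differently, one needs a set of occupations that it predicts more often for one group. Once the set is known, checking it only requires estimating a mean. Finding it takes a number of samples nearly linear in the number of occupations. Models trained on similar text may well share their stereotypes, so a set that exposes one model may expose the others. Yet the learner cannot assume this, and the model it is looking for may be the exception. How much can shared bias save, and what does it cost to look for it?

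We show that the answer is a code length. The learner pays $\sqrt{NT}$ to compare the classifiers, and separately pays $\sqrt{T\ell}$ to learn an $\ell$-nat joint description of where they are biased. The model is stated in Section~\ref{sec:problem}. Our contributions are as follows.
\begin{itemize}
\item We give a policy with this guarantee for any prior on descriptions, together with a gap-dependent bound (Theorem~\ref{thm:upper}).
\item We prove converses for multi-attribute and multi-class demographic parity (Theorems~\ref{thm:attr} and~\ref{thm:class}). Up to the slack stated there, the attainable regret guarantees are exactly those whose lengths satisfy Kraft's inequality, $\sum_h e^{-\ell(h)}\le1$.
\item For multi-class parity, we give a polynomial-time policy that adapts to the rank of the disparity matrix and is optimal up to logarithms. It needs no incoherence or eigengap condition (Theorem~\ref{thm:rank}).
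\item We bound the Bayesian regret of exact Thompson sampling by the entropy of the description (Theorem~\ref{thm:ts}). We also show that auditing all the classifiers can be more expensive than selection by an unbounded factor (Proposition~\ref{prop:audit}).
\end{itemize}

\section{Related Work}

\paragraph{Auditing and Selecting Fair Models}
The closest work is \citet{kher}, whose utility and regret we adopt. Their bound has leading term $(1+\lambda/\sqrt{\pmin})\sqrt{NT\log T}$ and uses two conditions on the optimal arm. They also treat delayed labels and do not need the group proportions. Their multi-class algorithm learns each arm separately and has no regret bound. \citet{chugg} and \citet{yan} audit a single model, and \citet{zhu} study selection under subpopulation constraints. \citet{jiao} show that estimating one total variation distance over $C$ classes takes order $C/\log C$ samples at constant accuracy.

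\paragraph{Bandits with Nonlinear Utilities}
Games between a learner and an auditor are standard in fair learning \citep{agarwal,kearns}, as are primal--dual methods for bandits with concave rewards \citep{agrawal}. We borrow this idea. Those works, like \citet{carrasco}, evaluate a \emph{mixture} of arms, for which one dual variable suffices. Here each selected arm is charged its own gap. Opposite biases do not cancel, and each arm needs its own dual variable. For such arm-wise utilities, \citet{chang} proves asymptotic optimality of a nonparametric Thompson sampler, and \citet{garivier} study maximin identification. Neither addresses structure shared across arms. Trying one option's refutation on the others resembles the killer heuristic of game-tree search \citep{akl}.

\paragraph{Attainable Regret Guarantees}
\citet{koolen} studies which regret trade-offs are attainable with full information, where prior-dependent bounds have a code-length form. With bandit feedback, favoring one arm or one model class generally has a polynomial price elsewhere \citep{lattimore15,marinov}. We show that prior knowledge about witnesses behaves like full information even though the feedback is bandit.

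\section{Problem Statement}\label{sec:problem}

There are $N\ge2$ arms (classifiers) and a known horizon $T\ge N$. In round $t$ the learner chooses $A_t$ using only the past. It then observes a fresh record $Z_t=(S_t,\hat Y_t,Y_t)\sim P_{A_t}$ consisting of the sensitive attribute, the prediction and the label. Records take finitely many values. We write $Pf$ for the mean of $f$ under $P$.

Fairness is specified by a known finite family $\cW$ of functions of the record, called \emph{tests}. For a known $v\ge1$, every test and arm satisfy
\begin{equation}\label{eq:norm}
|w|\le v,\qquad P_aw^2\le v,\qquad |P_aw|\le1 .
\end{equation}
Given a weight $\lambda>0$ and known costs $c_a\in[0,1+\lambda]$, set
\[
\rho_a=P_a(\hat Y=Y),\qquad g_a=\max_{w\in\cW}P_aw,\qquad U_a=\rho_a-\lambda g_a-c_a .
\]
Let $a^*$ be an optimal arm, $U_*=U_{a^*}$ and $\Delta_a=U_*-U_a$. Let $K_a$ count the pulls of arm $a$. The regret is $R(T)=\sum_a\Delta_aK_a$. We put $\sigma=1+2\lambda\sqrt v$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants. Two cases are central.

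\paragraph{The class model} There are $C\ge2$ classes and two groups with known proportions $\pi_0,\pi_1$. Let $\pmin=\min\{\pi_0,\pi_1\}$ and $\xi=\1\{S=0\}/\pi_0-\1\{S=1\}/\pi_1$. The \emph{disparity matrix} has rows
\[
\theta_a(y)=P_a(\hat Y=y\mid S=0)-P_a(\hat Y=y\mid S=1).
\]
The tests are $\xi\1\{\hat Y\in B\}$ for nonempty proper sets $B$ of classes, and we identify a test with its set. Then $g_a=\frac12\|\theta_a\|_1$ is the multi-class gap of \citet{kher}, and we take $v=2/\pmin$.

\paragraph{The attribute model} Labels and predictions lie in $\{\pm1\}$, and $S$ is uniform on $\{\pm1\}^M$. The tests are $\pm S_j\hat Y$ for $j\le M$. Then $g_a$ is the largest demographic parity gap over the $M$ attributes, and $v=1$.

\medskip
A \emph{witness} of an instance is a tuple $h\in\cW^N$ with $P_ah_a=g_a$ for all $a$. The \emph{regret profile} $\cR(h)$ of a policy is the supremum of $\E R(T)$ over all instances and costs for which $h$ is a witness. For nonempty $\cH\subseteq\cW^N$, the minimax regret $R^*(\cH)$ is the infimum over policies of $\max_{h\in\cH}\cR(h)$. A prior $\Pi$ on $\cW^N$ defines the code length $\ell(h)=\log(1/\Pi(h))$.

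\section{Technical Approach: A Shared Auditor}

We never estimate the gaps. Before each record arrives, an \emph{auditor} chooses $w_t$ in the convex hull of $\cW$, knowing the past and $A_t$. The arm receives the scalar reward
\[
X_t=\1\{\hat Y_t=Y_t\}-c_{A_t}-\lambda w_t(Z_t).
\]
When $A_t=a$, its conditional mean is $U_a+\lambda(g_a-P_aw_t)\ge U_a$, and its conditional second moment is at most $\sigma^2$. A poor test can thus flatter an arm, but it cannot hide the best one. This makes it safe to choose the test for one arm from the data of the others.

Algorithm~\ref{alg} combines two known devices. The index is a truncated form of MOSS \citep{audibert,wei}; index rules are known to tolerate upward manipulation of rewards \citep{feng}. The auditor uses the ML-Prod update \citep{gaillard} with sleeping experts \citep{blum}. Define
\[
\phi_n=1+\log_+\frac{T}{Nn},\qquad \tau_n=\sigma\sqrt{n/\phi_n},\qquad \eta_j=\frac1{4v}\min\{1,2^j\sqrt{v/T}\}.
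\]

\begin{algorithm}[h]
\caption{Selection with a Shared Auditor}\label{alg}
\begin{algorithmic}[1]
\Require A prior $\Pi$ on $\cW^N$.
\State Set $W(h,I,j)=\Pi(h)2^{-N-j-1}$ for $h\in\cW^N$, $I\subseteq[N]$ and $j\ge0$.
\For{$t=1,\dots,T$}
\State Give an arm with $n$ past pulls the index $\big(\text{sum of its rewards }\tilde X+3\sigma\sqrt{n\phi_n}\big)/n$, or $\infty$ if $n=0$.
\State Select an arm $A_t$ of largest index. Let $n$ be its number of past pulls.
\State Let $w_t$ be the average of $h_{A_t}$ over triples with $A_t\in I$, with weights $\eta_jW(h,I,j)$.\label{line:test}
\State Observe $Z_t$ and store $\tilde X_t=\max\{X_t,-\tau_{n+1}\}$.
\State For triples with $A_t\in I$, multiply $W(h,I,j)$ by $1+\eta_j\big(h_{A_t}(Z_t)-w_t(Z_t)\big)$.\label{line:update}
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{A spectral auditor} Lines~\ref{line:test} and~\ref{line:update} can take exponential time. In the class model they can be replaced as follows. Put $\Lambda=\log((N+C)T^2)$. First pull uniformly random arms for $n_0=\lceil8vC\Lambda\rceil$ rounds, and set
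\[
q_y=\frac1C+\frac{2}{vn_0}\sum_{t\le n_0}\xi_t^2\,\1\{\hat Y_t=y\}.
\]
Then run the index rule afresh on the remaining rounds. Encode a record as the vector $z\in\mathbb R^C$ with $z(y)=\xi\1\{\hat Y=y\}/\sqrt{q_y}$. For each power of two $n\in[v\Lambda,T]$, keep a matrix $\hat{\mathsf U}$, initially without rows, and an orthogonal projection $\mathsf P$, initially zero. When arm $a$ yields its $n$th record:
\begin{enumerate}
\item Append the average $\hat u_a$ of its $n$ vectors to $\hat{\mathsf U}$ as a row.
\item While $\|\hat{\mathsf U}(I-\mathsf P)\|>2\gamma_n$, add a top right singular vector of $\hat{\mathsf U}(I-\mathsf P)$ to the range of $\mathsf P$. Here $\gamma_n=2\sqrt{v(N+C)\Lambda/n}$ and $\|\cdot\|$ is the operator norm.
\item Use the test $B=\{y:(\mathsf P\hat u_a)(y)>0\}$ for the next $n$ pulls of $a$.
\end{enumerate}
Before an arm has a test, or if $B$ is empty or full, use $\xi/2$. This function has mean zero and lies in the convex hull of $\cW$. The rule for growing the subspace follows the online PCA method of \citet{karnin}.

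\section{Theoretical Results}

\begin{theorem}[Regret Is Bounded by Code Length]\label{thm:upper}
Assume \eqref{eq:norm}. Let $h\in\cW^N$ satisfy $\lambda(g_a-P_ah_a)\le\Delta_a/2$ for every suboptimal arm $a$, as every witness does. Then Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:free}
\E R(T)\lesssim\underbrace{\sigma\sqrt{NT}}_{\text{comparison}}+\underbrace{\lambda\min\{T,\sqrt{vT\ell(h)}\}}_{\text{discovery}}.
\end{equation}
If $\Delta_{\min}$ is the smallest positive utility gap, it also satisfies
\begin{equation}\label{eq:dep}
\E R(T)\lesssim\sum_{a:\Delta_a>0}\frac{\sigma^2\log(eT)}{\Delta_a}+\frac{\sigma^2N+\lambda^2v\,\ell(h)}{\Delta_{\min}}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The tuple $h$ need not describe the optimal arm at all. For binary classification in the class model, the uniform prior gives $O((1+\lambda/\sqrt{\pmin})\sqrt{NT})$ on every instance. For $C$ classes, Table~\ref{tab} lists some code lengths. Giving a component prior the weight $\alpha$ in a mixture adds only $\log(1/\alpha)$ to its lengths. One mixture therefore attains all the rows, for all $k$ and $s$.

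\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Witness in the class model & Order of $\ell(h)$\\
\midrule
Arbitrary & $NC$\\
The same for all arms & $C$\\
At most $k$ distinct tests & $kC+N\log k$\\
The same except at $s$ arm--class pairs & $C+s\log(NC)$\\
\bottomrule
\end{tabular}
\caption{Code lengths. Only the signs of the disparities are restricted.}\label{tab}
\end{table}

The next two theorems show that choosing a prior is essentially the only way to improve a regret profile.

\begin{theorem}[Converse for Many Attributes]\label{thm:attr}
In the attribute model, let $\Gamma=N\log(N\log(eT))$.
\begin{enumerate}
\item[(a)] For every policy, with profile $\cR$, there is a prior under which Algorithm~\ref{alg} has profile $\lesssim\cR(h)+\lambda\sqrt{T\Gamma}$ for all $h\in\cW^N$.
\item[(b)] There is a universal $\kappa$ such that every $\cH$ with $\log|\cH|\ge\kappa\Gamma$ has
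\[
R^*(\cH)\asymp\sqrt{NT}+\lambda\min\{T,\sqrt{T\log|\cH|}\}.
\]
\end{enumerate}
\end{theorem}

Above the threshold in (b), only the cardinality of $\cH$ matters. This is not evident, because a policy is never asked to name a witness and may use some arms adaptively to learn about others.

\emph{Proof sketch} (full proof in Appendix~\ref{app:attr}). A policy can abandon an arm only when the likelihood ratio against that arm being fair is large. We show that this ratio is then carried by a few attributes, however the samples were allocated. One run therefore puts the arm's test on a short list with probability at least $1/2$. Repeated runs recover all of $h$, and their total information is bounded by a geometric series.

For the class model, view $h$ as the subset $\{(a,y):y\in h_a\}$ of $[N]\times[C]$. A class $\cH$ then has a VC dimension.

\begin{theorem}[Converse for Many Classes]\label{thm:class}
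In the class model, let $T\ge N/\pmin$ and $L=\log(eC)$.
\begin{enumerate}
\item[(a)] For every policy, with profile $\cR$, there is a prior under which Algorithm~\ref{alg} has profile $\lesssim L\,\cR(h)$ for all $h\in\cW^N$.
\item[(b)] Every nonempty $\cH$ of VC dimension $V$ satisfies
\[
\sqrt{NT}+\lambda\min\Big\{\frac TL,\sqrt{\frac{T(N+V)}{\pmin L}}\Big\}\lesssim R^*(\cH)\lesssim\sqrt{NT}+\lambda\min\Big\{T,\sqrt{\frac{T(N+V)L}{\pmin}}\Big\}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:class}. Low rank is a natural form of shared bias, and it can be exploited efficiently.

\begin{theorem}[Unknown Low Rank in Polynomial Time]\label{thm:rank}
In the class model, let $1\le r\le\min\{N,C\}$. The policy with the spectral auditor does not depend on $r$, and uses $\mathrm{poly}(N,C,T)$ arithmetic operations and singular value decompositions. If the disparity matrix has rank at most $r$, then
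\[
\E R(T)\lesssim\sqrt{NT}+\lambda\Lambda^2\sqrt{\frac{r(N+C)T}{\pmin}}+(1+\lambda)\frac{C\Lambda}{\pmin}.
\]
Conversely, every policy has
$\E R(T)\gtrsim\sqrt{NT}+\lambda\min\{T/L,\sqrt{r(N+C)T/(\pmin L)}\}$
on some such instance, where $L=\log(eC)$.
\end{theorem}

\emph{Proof sketch} (full proof in Appendix~\ref{app:rank}). The index rule decides the order in which rows arrive, and a single row may be estimated badly. We need only the total error over the rows. One log-determinant bounds both the dimension of the learned subspace and the total residual, for every arrival order.

Thompson sampling also benefits from shared bias when its prior describes that bias correctly.

\begin{theorem}[Bayesian Regret of Thompson Sampling]\label{thm:ts}
Fix the costs, and draw $(P_1,\dots,P_N)$ from any joint prior on instances satisfying \eqref{eq:norm}. Let $h$ be a measurably chosen witness, with entropy $H(h)$. Thompson sampling with the exact joint posterior has Bayesian regret at most $2\sigma\sqrt{2NT}+2\lambda\sqrt{vTH(h)}$.
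\end{theorem}

Finally, these savings are not available to a method that first estimates every gap. Take the attribute model with $\lambda=1$, and suppose that one unknown test attains the gaps of all arms. By Theorem~\ref{thm:upper}, after $O((N+\log M)/\epsilon^2)$ rounds the arm of a uniformly random round has expected utility gap at most $\epsilon$. Under the same assumption, an audit needs the product of the two terms.

\begin{proposition}[Auditing Costs More Than Selecting]\label{prop:audit}
In the attribute model, let $0<\epsilon\le1/2$. Distinguishing ``all fairness gaps are zero'' from ``one is $\epsilon$ and the others are zero'', with error probability at most $1/4$, requires $\gtrsim N\log(1+M)/\epsilon^2$ adaptive pulls.
\end{proposition}

These two results are proved in Appendix~\ref{app:rest}.

\section{Discussion and Conclusion}

Under our assumptions, the extra cost of a rich fairness criterion is the cost of describing the candidates' biases jointly. A learner can prepare for many forms of shared bias at once, and pays only a constant factor in the worst case if none is present.

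The work has several \textbf{limitations}. We assume known group proportions, a known horizon and immediate labels. The lower bounds concern non-contextual policies and use unequal known costs. Algorithm~\ref{alg} is not efficient for general priors. We do not know whether the term $\Gamma$ in Theorem~\ref{thm:attr} or the full factor $L$ in Theorem~\ref{thm:class} is necessary. We report no experiments. Measuring how compressible the biases of deployed models are is a natural direction for \textbf{future work}.

\appendix

\section{Regret Bound of the Shared Auditor (Theorem \ref{thm:upper})}\label{app:upper}

Write $k_a=\E K_a$, and let
\[
e_a=\E\sum_t\1\{A_t=a\}(g_a-P_aw_t)\in[0,2k_a]
\]
be the auditor's total \emph{slack} on arm $a$. We use the convention $0\cdot\phi_0=0$.

\begin{lemma}[Index rule]\label{lem:index}
For any auditor and every $\delta>0$,
\begin{equation}\label{eq:index}
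\E R(T)\le\sum_{a:\Delta_a>0}\Big(\lambda e_a+7\sigma\E\sqrt{K_a\phi_{K_a}}+\delta k_a\Big)+O(\sigma^2N/\delta).
\end{equation}
In particular, $\E R(T)\le\lambda\sum_{a:\Delta_a>0}e_a+O(\sigma\sqrt{NT})$.
\end{lemma}

\begin{proof}
The sequence $\phi_n$ is nonincreasing, while $\tau_n$ and $n\phi_n$ are nondecreasing. Let $D\ge0$ be the largest amount by which the index of $a^*$ ever falls below $U_*$.

\textbf{1. The optimal arm.} Fix a power of two $n$. Each of the first $n$ stored rewards of $a^*$ is at least $-\tau_n$, has conditional mean at least $U_*$, and has conditional second moment at most $\sigma^2$. Since $e^x\le1+x+x^2$ for $x\le1$,
\[
\exp\Big(\sum_{i\le k}(U_*-\tilde X_{(i)})/\tau_n-k\sigma^2/\tau_n^2\Big)
\]
is a supermartingale along these pulls. Here $\tilde X_{(i)}$ is the arm's $i$th stored reward. As $n\sigma^2/\tau_n^2=\phi_n$, Ville's inequality shows that all these sums $\sum_{i\le k}(U_*-\tilde X_{(i)})$ are at most $\tau_n(2\phi_n+x)$, except with probability $e^{-\phi_n-x}$.

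For $n/2<k\le n$ we have $2\tau_n\phi_n=2\sigma\sqrt{n\phi_n}\le3\sigma\sqrt{k\phi_k}$. Also $e^{-\phi_n}\le nN/T$. The largest shortfall $D_n$ at these counts therefore satisfies
\[
\Prb(D_n>2\sigma x/\sqrt n)\le(nN/T)e^{-x}\qquad(x\ge0).
\]
Put $x_n=\delta\sqrt n/(2\sigma)$, a geometric sequence with ratio $\sqrt2$. Integrating the tails gives
\begin{equation}\label{eq:D}
\E[D\1\{D>\delta\}]\le\frac{4\sigma^2N}{T\delta}\sum_{n=1,2,4,\dots}x_n(1+x_n)e^{-x_n}\lesssim\frac{\sigma^2N}{T\delta}.
\end{equation}

\textbf{2. Any other arm.} Let $K=K_a\ge1$. At its last pull, arm $a$ had index at least $U_*-D$. Its last stored reward is at least $-\tau_K$, and $U_*\le\sigma$. Hence
\[
\sum_{t:A_t=a}(U_*-\tilde X_t)\le KD+3\sigma\sqrt{K\phi_K}+\sigma+\tau_K\le KD+5\sigma\sqrt{K\phi_K}.
\]
At the $i$th pull, $\tilde X-X\le X^2/(4\tau_i)$, which has conditional mean at most $\sigma^2/(4\tau_i)$. For $i\le K$ we have $\phi_i\le\phi_K+\log(K/i)\le2\phi_K\sqrt{K/i}$, so
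\[
\sum_{i\le K}\frac{\sigma^2}{4\tau_i}\le\frac\sigma4\sqrt{2\phi_K}\,K^{1/4}\sum_{i\le K}i^{-3/4}\le\sigma\sqrt{2K\phi_K}.
\]
Consequently,
\[
\Delta_ak_a-\lambda e_a=\E\sum_{t:A_t=a}(U_*-X_t)\le\E[K_aD]+7\sigma\E\sqrt{K_a\phi_{K_a}}.
\]

\textbf{3. Summation.} Sum over suboptimal arms, use $D\le\delta+D\1\{D>\delta\}$, and apply \eqref{eq:D}. This proves \eqref{eq:index}. For the last claim, use $K\phi_K\le K+T/N$, Cauchy--Schwarz, and $\delta=\sigma\sqrt{N/T}$.
\end{proof}

\begin{lemma}[Auditor]\label{lem:aud}
For every triple $(h,I,j)$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:aud}
\sum_{a\in I}e_a\le\sum_{a\in I}(g_a-P_ah_a)k_a+\frac{\ell(h)+N+j+1}{\eta_j}+4v\eta_j\sum_{a\in I}k_a.
\end{equation}
\end{lemma}

\begin{proof}
Let $x_t=h_{A_t}(Z_t)-w_t(Z_t)$, so that $|\eta_jx_t|\le1/2$. The weights stay nonnegative, and the choice of $w_t$ keeps their sum equal to one. Each weight thus stays at most one. Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$,
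\[
\sum_{t:A_t\in I}(\eta_jx_t-\eta_j^2x_t^2)\le\ell(h)+N+j+1.
\]
Given the past and $A_t=a$, the mean of $x_t$ is $P_ah_a-P_aw_t$ and its second moment is at most $4v$. Take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Gap-free bound.} We always have $\sum_ae_a\le2T$, so Lemma~\ref{lem:index} gives \eqref{eq:free} with $T$ in place of the minimum. Put $b=\ell(h)+N$. If $T<4vb$, then $2T\le4\sqrt{vTb}$. Otherwise, apply \eqref{eq:aud} with $I$ the set of suboptimal arms and $j=\lceil\log_2\sqrt b\rceil$. Then $\eta_j=2^j/(4\sqrt{vT})$ and $j+1\le2b$, so
\[
\lambda\sum_{a\in I}e_a\le\tfrac12\E R(T)+14\lambda\sqrt{vTb}.
\]
In both cases Lemma~\ref{lem:index} and $\lambda\sqrt v\le\sigma$ give \eqref{eq:free}.

\textbf{Gap-dependent bound.} Write $\Delta=\Delta_{\min}$ and $\eta=\Delta/(32\lambda v)$. If $\eta<\eta_0$, then $\sqrt T<8\lambda\sqrt v/\Delta$. Substituting this in \eqref{eq:free} gives \eqref{eq:dep}.

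Assume $\eta\ge\eta_0$, and let $I=\{a:0<\Delta_a\le8\lambda\}$. Suboptimal arms outside $I$ have $\lambda e_a\le\Delta_ak_a/4$. If $I$ is nonempty, then $\eta\le1/(4v)$, so some $j\le\lceil\log_2\sqrt T\rceil$ has $\eta/2<\eta_j\le\eta$. Applying \eqref{eq:aud} in that case, we obtain
\[
\lambda\sum_{a:\Delta_a>0}e_a\le\tfrac58\E R(T)+O\big(\lambda^2v(\ell(h)+N+\log(eT))/\Delta\big).
\]
Now use \eqref{eq:index} with $\delta=\Delta/8$, together with
\[
7\sigma\E\sqrt{K_a\phi_{K_a}}\le7\sigma\sqrt{k_a\log(eT)}\le\Delta_ak_a/8+O(\sigma^2\log(eT)/\Delta_a).
\]
The total coefficient of $\E R(T)$ on the right is $7/8$. Rearranging proves \eqref{eq:dep}.
\end{proof}

\section{Converse for Many Attributes (Theorem \ref{thm:attr})}\label{app:attr}

In both models, every nonempty $\cH$ satisfies
\begin{equation}\label{eq:base}
R^*(\cH)\gtrsim\sqrt{NT}.
\end{equation}
Indeed, let $Y$ be uniform on two classes. Let arm $a$ predict $Y$ with probability $\rho_a$ and the other class otherwise, all independently of $S$. Every test has mean zero, so every $h$ is a witness. With zero costs this is a Bernoulli bandit, whose minimax regret is $\gtrsim\sqrt{NT}$ for $T\ge N\ge2$ \citep{auer}.

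\begin{lemma}[Counting witnesses]\label{lem:count}
In the attribute model, suppose a policy has $\cR(h)\le R$ for all $h\in\cH$, where $0<R\le\lambda T/800$. Then $\log|\cH|\lesssim R^2/(\lambda^2T)+\Gamma$.
\end{lemma}

\begin{proof}
\textbf{1. The instances.} Losing a factor $2^N$ in $|\cH|$, assume that the sign of $h_a$ depends only on $a$. We identify $h_a$ with an attribute $j$, and write $\chi_j=\pm S_j\hat Y$ with the sign of the arm in question. A tuple is determined by its two projections that omit arm $1$ and arm $2$, respectively. One of these projections therefore has at least $\sqrt{|\cH|}$ values. Call the set of values $\cG$, and relabel the omitted arm as $N$.

Put $\epsilon=400R/(\lambda T)\le1/2$. Let $Q_0$ be the uniform law on records and $Q_j=(1+\epsilon\chi_j)Q_0$. Each has accuracy $1/2$. Under $Q_j$ the variables $\chi_1,\dots,\chi_M$ are independent, $\chi_j$ has mean $\epsilon$, and the others have mean zero.

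For $h\in\cG$, \emph{world $h$} gives each arm $a<N$ the law $Q_{h_a}$ and cost zero. It gives arm $N$ the law $Q_0$ and cost $\lambda\epsilon/2$. \emph{World $(h,a)$} changes the law of arm $a$ to $Q_0$. All these worlds have a witness in $\cH$. Arm $N$ is optimal in world $h$, arm $a$ is optimal in world $(h,a)$, and the other arms have utility gap at least $\lambda\epsilon/2$. The regret bound gives
\begin{equation}\label{eq:decide}
\Prb_h(K_a>T/2)\le0.01,\qquad\Prb_{h,a}(K_a\le T/2)\le0.01.
\end{equation}

Round each $\E_hK_a$ up to a multiple of $T/N$. The rounded values sum to at most $2T$, so at most $\binom{3N}{N}\le8^N$ vectors occur. Losing this factor in $|\cG|$, assume that $\E_hK_a\le n_a$ for all $h\in\cG$, where $\sum_an_a\le2T$. It now suffices to bound $\log|\cG|$.

\textbf{2. One run gives a short list.} Let $B=N\log(T+1)+3$. We claim the following for every prior $\mu$ on $\cG$ and every $a<N$. If $h\sim\mu$ and the policy is run in world $h$, its transcript determines a list of at most $64B$ attributes that contains $h_a$ with probability at least $1/2$.

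Pre-generate each arm's records. For a fixed vector of counts, let $L_{b,j}$ be the product of $1+\epsilon\chi_j$ over the corresponding prefix of the records of arm $b<N$. Define
\[
p_j=\frac{\sum_{h':h'_a=j}\mu(h')\prod_{b\ne a}L_{b,h'_b}}{\sum_{h'}\mu(h')\prod_{b\ne a}L_{b,h'_b}},\qquad f_j=p_jL_{a,j},\qquad F=\sum_jf_j .
\]
Condition on $h$ and on the records of all arms other than $a$. Then $p$ is a fixed probability vector, and the variables $L_{a,j}$ with $j\ne h_a$ are independent with mean one. For $s>0$,
\[
\E\prod_{j\ne h_a}(1+sf_j)=\prod_{j\ne h_a}(1+sp_j)\le e^s.
\]
Apply Markov's inequality and a union bound. With probability at least $1-e^{-3}$,
\begin{equation}\label{eq:small}
\sum_{j\ne h_a}\log(1+sf_j)\le s+B
\end{equation}
holds for all $(T+1)^{N-1}$ count vectors and all $s\in\{32B\,2^{-i}:0\le i\le T\}$.

Now evaluate these quantities at the policy's final counts. The action probabilities cancel in likelihood ratios. Hence $F$ is the likelihood ratio of the transcript under the $\mu$-mixture of worlds $h$ against the $\mu$-mixture of worlds $(h,a)$. Likewise, $f_j/F$ is the posterior probability that $h_a=j$. By \eqref{eq:decide},
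\[
\Prb(F<16)\le\Prb(K_a>T/2)+\Prb(F<16,\,K_a\le T/2)\le0.01+16\cdot0.01.
\]
So \eqref{eq:small} and $F\ge16$ both hold with probability at least $0.78$. On this event, since $F\le2^T$, some allowed $s$ has $F/(64B)<1/s\le F/(32B)$. Use $\log(1+x)\ge x/2$ on $[0,1]$, and treat $j=h_a$ separately. This gives
\[
\sum_{j:f_j\le1/s}f_j\le2+\frac{2B+1}s\le\frac F8+\frac{3F}{32}\le\frac F4.
\]
The list $\{j:f_j>F/(64B)\}$ always has at most $64B$ elements, and on this event it has posterior mass at least $3/4$. It therefore contains $h_a$ with probability at least $0.78\cdot0.75>1/2$.

\textbf{3. Repeated runs recover the witness.} Draw $h$ uniformly from $\cG$, and call all arms $a<N$ unresolved. In stage $i=0,1,\dots$, run the policy afresh in world $h$. Form the list of each unresolved arm, taking $\mu$ to be the posterior of $h$ given all information $\mathcal F_i$ from earlier stages. Then reveal, for each unresolved arm, either the position of $h_a$ in its list or the fact that it is absent. In the first case the arm becomes resolved.

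By Step 2, an arm is unresolved at the start of stage $i$ with probability at most $2^{-i}$. Thus $H(h\mid\mathcal F_i)\to0$. The messages revealed in stage $i$ have conditional entropy at most $2^{-i}N\log(64B+1)$.

To bound the information in the transcript, compare it with the world in which resolved arms have their true laws and all other arms have law $Q_0$. This world is determined by $\mathcal F_i$. Mutual information is at most the average divergence to any fixed law, and $\mathrm{KL}(Q_j\|Q_0)\le\epsilon^2$. The chain rule for divergence gives
\[
I(h;\text{transcript of stage }i\mid\mathcal F_i)\le\epsilon^2\,\E\sum_{a\text{ unresolved}}\E_hK_a\le2^{-i}\epsilon^2\cdot2T.
\]
Summing over the stages yields $\log|\cG|\le4\epsilon^2T+2N\log(64B+1)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attr}]
For (b), the lower bound follows from \eqref{eq:base} and Lemma~\ref{lem:count} once $\kappa$ is large enough. The upper bound is \eqref{eq:free} with the uniform prior on $\cH$, since $N\le\min\{T,\log|\cH|\}$.

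For (a), list $\cW^N$ as $h^1,h^2,\dots$ in order of nondecreasing $\cR$. Let $\Pi(h^i)\propto i^{-2}$, so that $\ell(h^i)\le1+2\log i$. Apply \eqref{eq:base} and Lemma~\ref{lem:count} to $\{h^1,\dots,h^i\}$ with $R=\cR(h^i)$. Whether or not $R\le\lambda T/800$, we get
\[
\sqrt{NT}+\lambda\min\{T,\sqrt{T\ell(h^i)}\}\lesssim\cR(h^i)+\lambda\sqrt{T\Gamma}.
\]
Since $N\le\Gamma$, \eqref{eq:free} completes the proof.
\end{proof}

\section{Converse for Many Classes (Theorem \ref{thm:class})}\label{app:class}

We use Lemma 1 of \citet{cai}, combined with Bernstein's rate for the polynomial approximation of $|x|$. It states that for each even $q\ge2$ there are laws $\nu_0,\nu_1$ on $[-1,1]$ whose first $q$ moments agree, with
$\beta_q:=\int|x|\,d\nu_1-\int|x|\,d\nu_0\gtrsim1/q$.

Assign to each arm $a$ a collection of $d_a\ge0$ disjoint ordered pairs of classes $(y_i,y_i')$. A \emph{paired instance} has a uniform label that is independent of the group and the prediction. An arm with $d_a=0$ always predicts class 1. Any other arm predicts uniformly over its $2d_a$ classes in the larger group. Its law in the smaller group is determined by
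\[
\theta_a(y_i)=-\theta_a(y_i')=\frac{x_{a,i}}{2d_a},\qquad x_a\in[-1,1]^{d_a}.
\]
All accuracies equal $1/C$, and $g_a=\|x_a\|_1/(2d_a)$ when $d_a\ge1$.

\begin{lemma}[Paired instances]\label{lem:pairs}
Suppose that some $d_a$ is zero, and let $d=\sum_ad_a$. There are costs for which every policy has
\[
\E R(T)\gtrsim\lambda\min\{T/L,\sqrt{Td/(\pmin L)}\}
\]
on some paired instance. This instance has $x_{a,1}\ge0$ whenever $d_a=1$.
\end{lemma}

\begin{proof}
Assume $d\ge1$. Let $\epsilon=\kappa_1\min\{1/L,\sqrt{d/(\pmin TL)}\}$. Here $\kappa_1$ and, below, $\kappa_2$ are small universal constants, and $d_0\ge2$ is a large one.

\textbf{1. Two priors for each arm.} If $d_a\ge d_0$, let $q$ be the least even integer with $2^q\ge8d_a$. Put $\delta=16\epsilon/\beta_q\lesssim\epsilon q$. Since $q\lesssim L$, we have $\delta\le1$. Under the \emph{low} prior the variables $x_{a,i}/\delta$ are IID from $\nu_0$. Under the \emph{high} prior they are IID from $\nu_1$. The two means of $g_a$ differ by $8\epsilon$. Its variance is at most $\delta^2/(4d_a)\le\epsilon^2/2$, by the choice of $d_0$.

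If $1\le d_a<d_0$, put $q=0$ and $\delta=16\epsilon$. The low prior sets every $x_{a,i}=0$, and the high prior sets every $x_{a,i}=\delta$. Again the means of $g_a$ differ by $8\epsilon$.

\textbf{2. The priors are hard to distinguish.} Take $n\le\kappa_2d_a/(\pmin\epsilon^2L)$ records of arm $a$. Condition on their groups and on the pairs containing their predictions, whose law does not depend on $x_a$. Pair $i$ contributes $m_i\sim\mathrm{Bin}(n,\pmin/d_a)$ informative signs, each with mean $x_{a,i}$.

Expand the mixture density of these signs in the parity basis. A parity of size $j$ has coefficient $\E x_{a,i}^j$. By Cauchy--Schwarz and Parseval, the two mixtures have total variation distance at most $(\sum_{j>q}\binom{m_i}j\delta^{2j})^{1/2}$. Sum over pairs, and use Jensen's inequality with $\E\binom{m_i}j\le(n\pmin/d_a)^j/j!$. The distance for the $n$ records is at most
\[
d_a\Big(\sum_{j>q}\frac{s^j}{j!}\Big)^{1/2},\qquad s=\frac{n\pmin\delta^2}{d_a}.
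\]
If $d_a\ge d_0$, then $s\lesssim\kappa_2q^2/L$, so $s\le q/(4e)$ for small $\kappa_2$. Each term is then at most $4^{-j}$, and the distance is at most $d_a2^{-q}\le1/8$. If $d_a<d_0$, then $s\le256\kappa_2$, and the distance is again at most $1/8$ for small $\kappa_2$.

Condition each prior on $g_a$ lying within $2\epsilon$ of its mean. By Chebyshev's inequality this moves each prior by at most $1/8$. The distance for the records is now at most $3/8$.

\textbf{3. Regret.} Let $\bar g_a$ be the midpoint of the two original means, with $\bar g_a=0$ if $d_a=0$. Set $c_a=\lambda(1-\bar g_a)$. Compared with an arm having $d_a=0$, a high arm is worse by at least $2\lambda\epsilon$, and a low arm is better by at least $2\lambda\epsilon$.

Draw all arms with $d_a\ge1$ independently from their high priors. Let $n_a=\min\{T/2,\kappa_2d_a/(\pmin\epsilon^2L)\}$. Suppose that one such arm has $\Prb(K_a\le n_a)\ge1/2$. This event depends on arm $a$ only through its first $\lfloor n_a\rfloor$ records. If $a$ is instead drawn from its low prior, the event has probability at least $1/8$, and the average regret is at least $\lambda\epsilon T/8$. If there is no such arm, the average regret under the high priors is at least $\lambda\epsilon\sum_an_a\gtrsim\lambda\epsilon T$, by the choice of $\epsilon$.
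\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Take a set of $V$ arm--class pairs shattered by $\cH$. Pair up its classes within each arm, and discard the pairs of an arm having the fewest. This leaves $d\ge(V-N)/4$ pairs. Every resulting paired instance has a witness in $\cH$, because some $h\in\cH$ selects exactly the paired classes with positive disparity.

Alternatively, fix $h\in\cH$. Give each of $N-1$ arms one pair with $y_1\in h_a$ and $y_1'\notin h_a$. Then $d\ge N/2$, and $h$ is a witness of the instance supplied by Lemma~\ref{lem:pairs}. One of the two constructions has $d\ge(N+V)/8$. That lemma and \eqref{eq:base} give the lower bound in (b).

The Sauer--Shelah lemma gives $|\cH|\le(eNC/V')^{V'}$ for $V'=\max\{V,N\}$. Hence $\log|\cH|\le(N+V)L$. The upper bound in (b) follows from \eqref{eq:free} with the uniform prior on $\cH$, since $\sqrt{NT/\pmin}\le T$.

For (a), order the tuples by $\cR$ and take $\Pi(h^i)\propto i^{-2}$, as before. If $V_i$ is the VC dimension of $\{h^1,\dots,h^i\}$, then $N+\ell(h^i)\lesssim(N+V_i)L$. The lower bound in (b) gives
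\[
L\,\cR(h^i)\gtrsim\sqrt{NT}+\lambda\min\big\{T,\sqrt{T(N+\ell(h^i))/\pmin}\big\}.
\]
By \eqref{eq:free} and $T\ge N/\pmin$, the right side bounds the profile of Algorithm~\ref{alg} up to a universal constant.
\end{proof}

\section{Regret Bound of the Spectral Auditor (Theorem \ref{thm:rank})}\label{app:rank}

Each projection grows at most $C$ times, which gives the operation count. The initial $n_0$ rounds cost $O((1+\lambda)n_0)$. If fewer than $N$ rounds remain, they cost $O((1+\lambda)N)$, and we are done. Otherwise, by Lemma~\ref{lem:index}, it suffices to prove
\begin{equation}\label{eq:goal}
\sum_ae_a\lesssim\Lambda^2\sqrt{vr(N+C)T}.
\end{equation}

\textbf{1. Normalization.} Let $m_y=(Nv)^{-1}\sum_aP_a[\xi^2\1\{\hat Y=y\}]$, so that $\sum_ym_y\le1$. Then $Q=\sum_yq_y$ has $\E Q\le3$. The variables $\xi^2/v$ lie in $[0,v]$. If $m_y\ge1/C$, the multiplicative Chernoff bound gives
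\[
\Prb(q_y<m_y)\le e^{-n_0m_y/(8v)}\le e^{-\Lambda}.
\]
Thus, with probability at least $1-1/T$, we have $q_y\ge\max\{m_y,1/C\}$ for all $y$. Condition on such a vector $q$.

\textbf{2. Noise.} Let $\mathsf U$ have rows $u_a(y)=\theta_a(y)/\sqrt{q_y}$. It has rank at most $r$, and $\|\mathsf U\|_F^2\le2NC$. Pre-generate the remaining records. At level $n$, let $\mathsf E$ have rows $\hat u_a-u_a$ for all $N$ arms, including those that never reach this level.

We use the matrix Bernstein inequality \citep[Theorem 1.6]{tropp}. Consider a sum $\mathsf E$ of independent centered $N\times C$ matrices of norm at most $b$, with $\|\E\mathsf E\mathsf E^\top\|\le s^2$ and $\|\E\mathsf E^\top\mathsf E\|\le s^2$. Then
\[
\Prb(\|\mathsf E\|\ge\gamma)\le(N+C)\exp\Big(-\frac{\gamma^2/2}{s^2+b\gamma/3}\Big).
\]
Here $\|z\|\le v\sqrt C/2$, $P_a\|z\|^2\le vC$ and $\sum_aP_a[zz^\top]\preceq vNI$. We may therefore take $b=v\sqrt C/n$ and $s^2=v(N+C)/n$. Since $n\ge v\Lambda$, we have $b\gamma_n\le2s^2$. With probability at least $1-1/T$, it follows that $\|\mathsf E\|\le\gamma_n$ at every level. The same bound then holds for every subset of rows.

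Steps 3 and 4 are deterministic on this event. Fix a level, write $\gamma=\gamma_n$, and set
\[
J=\log\det(I+\mathsf U\mathsf U^\top/\gamma^2)\le r\log(1+2NC/\gamma^2)\le r\Lambda.
\]

\textbf{3. The subspace has dimension at most $10J$.} Suppose the unit vector $\zeta$ is added when the rows present form the set $A$. Let $\omega>2\gamma$ be its singular value. Then $\mathsf P\zeta=0$, and
\[
\|\mathsf U_A\zeta\|\ge\omega-\gamma>\gamma,\qquad\|\mathsf U_A(I-\mathsf P)\|\le\omega+\gamma\le3(\omega-\gamma).
\]
Let $x\in\mathbb R^N$ be $\mathsf U_A\zeta/\|\mathsf U_A\zeta\|$, padded with zeros. For $G=\gamma^2I+\mathsf U(I-\mathsf P)\mathsf U^\top$, these bounds give $x^\top Gx\le10(x^\top\mathsf U\zeta)^2$. By Cauchy--Schwarz, $(\mathsf U\zeta)^\top G^{-1}\mathsf U\zeta\ge1/10$.

Adding $\zeta$ subtracts $(\mathsf U\zeta)(\mathsf U\zeta)^\top$ from $G$. It thus multiplies $\det G$ by at most $9/10$. The quantity $\log\det(G/\gamma^2)$ starts at $J$ and stays nonnegative, so at most $10J$ vectors are added.

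\textbf{4. The total error is small.} Let $\mathsf P_a$ be the projection used for arm $a$, and let $\mathsf P_\infty$ be the last projection at this level. Sums below run over the arms that reach the level. The ranges are nested, so
\[
\sum_a\|\mathsf P_a(\hat u_a-u_a)\|^2\le\|\mathsf E\mathsf P_\infty\|_F^2\le10J\gamma^2.
\]
For the residuals we use online leverage scores, as in \citet{cohen}. Let $A$ be the set of rows present just after $a$ arrives, and let $H_a=\gamma^2I+\mathsf U_A^\top\mathsf U_A$. When the loop stops, $\|\mathsf U_A(I-\mathsf P_a)\|\le3\gamma$. Therefore
\[
\|(I-\mathsf P_a)u_a\|^2\le\|(I-\mathsf P_a)H_a^{1/2}\|^2\,u_a^\top H_a^{-1}u_a\le10\gamma^2\log\frac{\det H_a}{\det(H_a-u_au_a^\top)}.
\]
The logarithms telescope in order of arrival, with sum at most $J$. Adding the two orthogonal parts gives
\[
\sum_a\|\mathsf P_a\hat u_a-u_a\|^2\le20J\gamma^2.
\]

\textbf{5. Slack.} The slack of the test chosen for arm $a$ is the sum of $|\theta_a(y)|$ over the classes whose sign is predicted wrongly. This is at most
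\[
\sum_y\sqrt{q_y}\,\big|(\mathsf P_a\hat u_a-u_a)(y)\big|\le\sqrt Q\,\|\mathsf P_a\hat u_a-u_a\|.
\]
At most $T/n$ arms reach level $n$, and each uses its test at most $n$ times. By Cauchy--Schwarz, the level contributes at most
\[
n\sqrt{Q\,(T/n)\,20J\gamma^2}\le\Lambda\sqrt{80\,Q\,vr(N+C)T}.
\]
There are at most $\Lambda$ levels, and $\E\sqrt Q\le\sqrt3$. Pulls before an arm's first level contribute at most $\min\{T,2Nv\Lambda\}\le\sqrt{2Nv\Lambda T}$. The failure events contribute $O(1)$. This proves \eqref{eq:goal}.

\textbf{6. Lower bound.} Apply Lemma~\ref{lem:pairs} in two ways. First, give $\lfloor C/2\rfloor$ pairs to each of $\min\{r,N-1\}$ arms. Second, give the same $\min\{r,\lfloor C/2\rfloor\}$ pairs to each of $N-1$ arms. Both constructions have rank at most $r$, and one of them has $d\gtrsim r(N+C)$. The instances behind \eqref{eq:base} have rank zero. \qed

\section{Thompson Sampling and the Cost of Auditing}\label{app:rest}

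\begin{proof}[Proof of Theorem~\ref{thm:ts}]
We split the regret using the posterior mean of the witness. The two parts are then bounded by the methods of \citet{lattimore19} and \citet{russo}.

Let $\mathsf d(P,Q)^2=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$, which is at most $\mathrm{KL}(P\|Q)$. By Cauchy--Schwarz, $|Pf-Qf|\le2s\,\mathsf d(P,Q)$ whenever $Pf^2$ and $Qf^2$ are at most $s^2$.

Write $\E_t$ for expectation given the past, and let $p_a$ be the posterior probability that $a^*=a$. Ties are broken by a fixed rule, so Thompson sampling selects $a$ with probability $p_a$. Define
\[
Q_a=\E_tP_a,\qquad Q_a^b=\E_t[P_a\mid a^*=b],\qquad Q_a^h=\E_t[P_a\mid h].
\]
Let $f_a=\1\{\hat Y=Y\}-c_a-\lambda\E_th_a$. Then $U_a\le P_af_a$ on every instance, and
\[
\E_tU_a=Q_af_a-\lambda\E_t[(Q_a^h-Q_a)h_a].
\]
The conditional regret of the round is therefore at most
\[
\sum_ap_a(Q_a^a-Q_a)f_a+\lambda\sum_ap_a\E_t[(Q_a^h-Q_a)h_a]\le2\sigma\sum_ap_a\mathsf d(Q_a^a,Q_a)+2\lambda\sqrt{vI_t}.
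\]
Here $I_t=\sum_ap_a\E_t\mathrm{KL}(Q_a^h\|Q_a)$ is the information gained about $h$. Since $\E\sum_tI_t\le H(h)$, the second terms have expected sum at most $2\lambda\sqrt{vTH(h)}$.

For the first terms, let $\Phi=\sum_b\sqrt{p_b}\le\sqrt N$. Pulling $a$ multiplies $\sqrt{p_b}$, in expectation, by $1-\mathsf d(Q_a^b,Q_a)^2/2$. The expected decrease $\delta_t$ of $\Phi$ is thus at least $\frac12\sum_ap_a^{3/2}\mathsf d(Q_a^a,Q_a)^2$. By Cauchy--Schwarz,
\[
\sum_ap_a\mathsf d(Q_a^a,Q_a)\le N^{1/4}\sqrt{2\delta_t}.
\]
Since $\E\sum_t\delta_t\le\sqrt N$, the first terms have expected sum at most $2\sigma\sqrt{2NT}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:audit}]
Use the laws $Q_0,Q_j$ of Appendix~\ref{app:attr} with the given $\epsilon$. Consider a procedure making at most $n$ pulls. When all arms have law $Q_0$, some arm $a$ has $\E K_a\le n/N$. Put $m=\lfloor4n/N\rfloor$. The event that $K_a\le m$ and the procedure answers ``all zero'' has probability at least $1/2$.

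If arm $a$ instead has law $Q_j$ for a uniformly random $j$, this event has probability at most $1/4$. It depends on arm $a$ only through its first $m$ records. Total variation is at most $\frac12\sqrt{\chi^2}$, so
\[
\frac14\le\chi^2\Big(\frac1M\sum_jQ_j^{\otimes m}\,\Big\|\,Q_0^{\otimes m}\Big)=\frac{(1+\epsilon^2)^m-1}M.
\]
Hence $4n\epsilon^2/N\ge\log(1+M/4)\gtrsim\log(1+M)$.
\end{proof}

\end{document}
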